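# On Secure Coded Caching with a Reusable Uncoded Placement: The Exact Price of Demand Privacy for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache is filled once and used many times, but demand-private coded caching has been studied almost entirely for one round of requests. We consider $K$ users and $N$ files, where a single placement must serve arbitrarily many rounds. Keys and headers that do not depend on the file contents are free. For non-colluding users and uncoded placement, we determine the optimal rate as $N\to\infty$, with no restriction on the encoder or the decoders. At memory ratio $t/K$, for every integer $t\ge2$, it is exactly twice the Maddah-Ali–Niesen rate. Against $T$ colluding users the factor is exactly $T+1$ for $t\ge 2T$, provided that the decoders are additive (as in every linear scheme) or that the file size in bits does not grow with $N$. The optimal schemes come from placement delivery arrays, and their rates and subpacketizations are independent of $N$. If every coalition must be resisted, the coded caching gain disappears as $N\to\infty$, even under coded placement. In contrast, when the number of rounds is fixed in advance, uncoded placement at memory ratio $\mu$ achieves any rate above $(1-\mu)/\mu$ against all coalitions, with subpacketization independent of $N$.

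**Index Terms:** Coded caching, private demands, reusable placement, placement delivery array, transmission rate, subpacketization.

## I. Introduction

Caching moves traffic away from busy hours by storing content near the users beforehand. Filling a cache of $M$ files costs much more than delivering one file, so the placement pays off only over many requests. A privacy guarantee should last equally long. This paper determines what such a guarantee costs.

### A. Coded caching system

In the model of Maddah-Ali and Niesen [1], a server with $N$ files reaches $K$ users over a shared link. Each user stores a fraction $\mu=M/N$ of the library in the placement phase and requests one file in the delivery phase. The length of the broadcast, measured in files, is the rate $R$. The number $F$ of packets per file is the subpacketization. A placement is uncoded if the caches contain plain symbols of the files.

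For $\mu=t/K$, the scheme of [1], called the MN scheme, has $R=\frac{K-t}{t+1}$ and $F=\binom Kt$. This rate is optimal under uncoded placement when $N\ge K$ [2], [3]. It tends to $(1-\mu)/\mu$ as $K$ grows. Placement delivery arrays (PDAs) [4] describe this scheme and many others.

### B. Secure coded caching

Sengupta et al. [5] used one-time keys to hide the files from a wiretapper. Wan and Caire [6] and Kamath [7] hid the demands from other users by adding virtual users, which makes the subpacketization grow with $N$.

Cheng, Liang and Wei [8] asked for both protections with rate and subpacketization independent of $N$. They use uncoded placement and do not charge for keys or short private messages. Their secure placement delivery arrays (SPDAs) give schemes for distinct demands and $\mu\ge1/2$, and their lower bound applies to SPDA schemes.

Yan and Tuninetti [9], [10] attained the MN rate against all coalitions by caching at most one additional file of secret linear combinations. Exact tradeoffs are known in several special regimes [11]–[13]. Table I lists the schemes closest to ours.

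**Table I. Known schemes with private demands**

| Scheme | Placement | $\mu$ | Rate | Rounds |
|---|---|---|---|---|
| Virtual users [6], [7] | uncoded | $\frac{t}{NK}$ | $\le\frac{NK-t}{t+1}$ | one |
| SPDA [8], $(t+1)\mid K$ | uncoded | $\frac{K}{2K-t}$ | $\frac{K(K-t)}{(t+1)(2K-t)}$ | one |
| Privacy keys [9], [10] | coded | $\frac tK+\frac{K-t}{KN}$ | $\frac{K-t}{t+1}$ | one |
| Encrypted unicast | uncoded | any | $K(1-\mu)$ | unlimited |

The first three schemes rely on a secret built into the placement. Gholami et al. [14] pointed out that delivery can expose this secret and so compromise later rounds. They designed schemes in which one round hides both the demands and the caches. This leaves open which rates can be sustained indefinitely.

### C. Contribution and organization

We keep the accounting of [8] and require privacy against $T$ colluding users over all rounds, where $1\le T<K$. Put

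$$\gamma_T(t)=(K-t)\min\Big\{1,\frac{T+1}{t+1}\Big\},\qquad t=0,1,\dots,K, \tag{1}$$

and let $R_T(\mu)$ be the lower convex envelope of the points $(t/K,\gamma_T(t))$. For integers $t\ge2T$, the value $R_T(t/K)$ is $T+1$ times the MN rate. Table II lists our results.

**Table II. Main results (lower bounds are limits as $N\to\infty$)**

| Result | Rounds | Placement | Conditions | Rate |
|---|---|---|---|---|
| Theorem 2 | unlimited | uncoded | any $N$ and $T$, rational $\mu$ | $R_T(\mu)$ achieved |
| Theorem 3(a) | unlimited | uncoded | $T=1$, or additive decoders | $\ge R_T(\mu)$ |
| Theorem 3(b) | unlimited | uncoded | fixed alphabet and file length | $\ge R_T(\mu)$ |
| Theorem 4 | unlimited | arbitrary | any $T$ | $\ge(T+1)(1-\mu)$ |
| Theorem 5 | fixed number | uncoded | all coalitions | $\frac{1-\mu}{\mu}+\epsilon$ achieved |

Thus, for fixed $T$ and $\mu>0$, lasting privacy is possible at a rate bounded in both $K$ and $N$. It nevertheless has a definite price. The virtual-user scheme hides demands and caches in one round [14], yet for large $K$ and $N$ no uncoded placement can sustain its rate.

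The construction for unlimited rounds uses Shamir sharing [15] of unit vectors, a standard device in private information retrieval [16]. The converse ends by averaging over user orders, as in [2], [3]. Its main step is a resampling argument, related to the copy technique of [17]. It shows that a symbol cached by at most $T$ earlier users costs as much as a symbol cached by none of them.

Section II gives the model. Section III constructs the reusable schemes, and Section IV proves the lower bounds. Section V treats a bounded number of rounds and compares the schemes. Section VI concludes.

## II. System Model with a Reusable Placement

Write $[0,K)=\{0,\dots,K-1\}$. The files $W_0,\dots,W_{N-1}$ are independent and uniform on $\mathbb F_q^B$, and $W$ denotes the library. Logarithms have base $q$.

A *position* is an element of $[0,N)\times[0,B)$. For a set $D$ of positions, $W[D]$ denotes the symbols in $D$, $D^c$ is its complement, and $D(n)$ is its part in file $n$. The server has private randomness $\Omega$, independent of $W$.

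- **Placement phase.** Using $\Omega$, the server chooses sets of positions $\Theta=(C_0,\dots,C_{K-1})$ with $|C_k|\le MB$. User $k$ stores $\mathcal Z_k=W[C_k]$. The caches are never updated.
- **Delivery phase.** In round $\tau=1,2,\dots$, the users privately submit demands $\mathbf d^\tau\in[0,N)^K$. User $k$ receives a private *side message* $\sigma_k^\tau$, which is a finite-valued function of $(\Omega,\mathbf d^1,\dots,\mathbf d^\tau)$ and includes $C_k$ and $d_k^\tau$. The server broadcasts $X^\tau\in\mathbb F_q^{RB}$, a function of $(\Omega,\mathbf d^1,\dots,\mathbf d^\tau,W)$. Each user must decode without error:
$$W_{d_k^\tau}=\psi_k^\tau(X^\tau,\sigma_k^\tau,\mathcal Z_k).$$

Side messages play the role of the keys, headers and position messages of [8]. They are not charged, but they cannot depend on the file contents. Old broadcasts are not used for decoding, since that would be additional storage. An attacking coalition $\mathcal A$, however, remembers its whole view
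$$\Pi^r_{\mathcal A}=(X^\tau,\sigma^\tau_{\mathcal A})_{\tau\le r}.$$

**Definition 1.** A scheme is *$T$-private for $r$ rounds* if the following hold.

- S1. For all demands, $(X^1,\dots,X^r)$ is independent of $W$.
- S2. For every nonempty $\mathcal A$ with $|\mathcal A|\le T$ and every value of $W$, the distribution of $\Pi^r_{\mathcal A}$ depends on the demands only through those of $\mathcal A$.

A scheme is *reusable $T$-private* if S1 and S2 hold for every $r$.

The case $T=1$ is the usual setting of non-colluding users. We call the decoders *additive* if each has the form
$$\psi(X,\sigma,z)=a(X,\sigma)+b(\sigma,z)$$
for arbitrary functions $a$ and $b$. This includes every decoder that is linear once its side message is fixed. It places no restriction on the encoder.

## III. Reusable Schemes with Private Demands Based on Placement Delivery Arrays

### A. Placement delivery array

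**Definition 2 ([4]).** A $(K,F,Z,S)$ PDA is an $F\times K$ array $(p_{j,k})$ over $\{*\}\cup[0,S)$ such that:

- C1. Each column has $Z$ stars.
- C2. Each integer in $[0,S)$ occurs.
- C3. If distinct entries $p_{j,k}$ and $p_{j',k'}$ equal the same integer, then $j\ne j'$, $k\ne k'$ and $p_{j,k'}=p_{j',k}=*$.

Let $\mathcal U_s$ be the set of columns containing $s$, and let $j(s,k)$ be the row of $s$ in column $k$.

The MN PDA has one row for each $t$-subset $A$ of $[0,K)$. Its entry in column $k$ is a star if $k\in A$, and the label $A\cup\{k\}$ otherwise. It has $F=\binom Kt$, $Z/F=t/K$, $S=\binom K{t+1}$ and $|\mathcal U_s|=t+1$.

### B. Reusable scheme realized by a PDA

We replace each multicast sum by a polynomial, which each user reads at a different point. Take $q\ge K$, distinct $\alpha_0,\dots,\alpha_{K-1}\in\mathbb F_q$, and $m_s=\min\{|\mathcal U_s|,T+1\}$.

1. **Placement phase.** Split $W_n$ into packets $W_{n,j}\in\mathbb F_q^{B/F}$. User $k$ stores $W_{n,j}$ for all $n$ whenever $p_{j,k}=*$. This placement may be public.

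2. **Delivery phase.** The following choices are made independently, and afresh in each round. For each $s$, choose a uniform polynomial $\nu_s(x)$ of degree less than $m_s$ with coefficients in $\mathbb F_q^{B/F}$. For each $l\in\mathcal U_s$ and $n\in[0,N)$, choose a uniform scalar polynomial $a_{s,l,n}(x)$ of degree less than $m_s$ subject to
$$a_{s,l,n}(\alpha_l)=\mathbf 1[n=d_l]. \tag{2}$$
Broadcast the $m_s$ coefficients of
$$X_s(x)=\nu_s(x)+\sum_{l\in\mathcal U_s}\sum_{n\in[0,N)}a_{s,l,n}(x)\,W_{n,j(s,l)}. \tag{3}$$
Each $k\in\mathcal U_s$ receives the key $\nu_s(\alpha_k)$ and the header $(a_{s,l,n}(\alpha_k))_{l,n}$.

**Example 1.** Take $K=q=3$, $T=1$, $\alpha_k=k$ and the PDA
$$\begin{pmatrix}0&*&*\\ *&0&*\\ *&*&0\end{pmatrix}.$$
Then $a_{l,n}(x)=\mathbf 1[n=d_l]+u_{l,n}(x-l)$ with independent uniform $u_{l,n}$. User 0 computes
$$X(0)-\nu(0)=W_{d_0,0}+\sum_n a_{1,n}(0)W_{n,1}+\sum_n a_{2,n}(0)W_{n,2}.$$
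Its cache cancels both sums, whose coefficients are uniform whatever $d_1$ and $d_2$ are. The rate is $2/3$, whereas encrypted unicast has rate 1.

**Theorem 1.** For every $N$ and $1\le T<K$, a $(K,F,Z,S)$ PDA gives a reusable $T$-private scheme with uncoded placement, linear decoders, $\mu=Z/F$, subpacketization $F$ and
$$R=\frac1F\sum_s\min\{|\mathcal U_s|,T+1\}\le(T+1)\frac SF.$$

*Proof.* Let $k\in\mathcal U_s$. By (2), the terms of $X_s(\alpha_k)-\nu_s(\alpha_k)$ with $l=k$ sum to $W_{d_k,j(s,k)}$. By C3, user $k$ caches all packets in the other terms, and it knows their coefficients. Hence it recovers every missing packet.

Fix the library and the demands. Because of $\nu_s$, the polynomials $X_s$ are jointly uniform and independent of all the $a_{s,l,n}$. This gives S1. By (3), the keys of a coalition $\mathcal A$ are determined by the broadcast, the library and the coalition's headers. It therefore suffices to examine those headers.

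If $l\in\mathcal A$, the law of $a_{s,l,n}$ depends only on a demand of $\mathcal A$. If $l\notin\mathcal A$, the coalition sees $a_{s,l,n}$ at no more than $\min\{T,|\mathcal U_s|-1\}=m_s-1$ points, all different from $\alpha_l$. By interpolation these values are jointly uniform for either value of (2). The polynomials are independent within and across rounds, so S2 holds for every $r$. ∎

**Remark 1.** In each round a user needs one key packet per missing packet, as in [8]. Here the keys are shares of $\nu_s$ rather than identical copies. The header has at most $NK(F-Z)$ symbols, which is negligible for long files.

**Theorem 2.** For rational $\mu\in[0,1]$ and every $N$, the rate $R_T(\mu)$ is achieved by a reusable $T$-private scheme with uncoded placement and linear decoders, in which $q$ and $B$ do not depend on $N$. Moreover,
$$R_T(t/K)=(T+1)\frac{K-t}{t+1}\qquad\text{for integers }t_0\le t\le K,$$
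where $t_0=\lceil 2KT/(K+T+1)\rceil\le2T$.

*Proof.* Theorem 1 applied to the MN PDA gives the point $(t/K,\gamma_T(t))$. Splitting each file between two such schemes, with independent randomness, gives the envelope.

The chord from $(0,K)$ to $(t,\gamma_T(t))$ has slope $-1$ for $1\le t\le T$. For $t\ge T$ its slope is
$$-\frac{(K+T+1)t-KT}{t(t+1)}.$$
Comparing consecutive values shows that the chord is steepest at $t_0\ge T$. Since $\gamma_T$ is convex on $t\ge T$, the envelope consists of this chord followed by the segments through all points with $t\ge t_0$. ∎

## IV. The Minimum Transmission Rate

Throughout this section $N\ge K$. The placement may be secret and asymmetric, and the server may remember all earlier rounds. We first show that a secret placement is of no use in the long run.

**Lemma 1.** Suppose that a reusable $T$-private scheme with uncoded placement has rate $R$. Then there are fixed sets $C_k$ with $|C_k|\le MB$ and random variables $(\mathbf d,W,g)$ as follows. The vector $\mathbf d$ is uniform among vectors of distinct demands, $W$ is uniform and independent of $\mathbf d$, and $g=(g_0,\dots,g_{K-1})$ consists of functions $\mathbb F_q^{NB}\to\mathbb F_q^B$ satisfying:

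- P1. $g_k(w)$ depends only on $w[C_k]$, and $g_k(W)=W_{d_k}$.
- P2. $I(W;g\mid\mathbf d)\le RB$.
- P3. If $|\mathcal A|\le T$, then $(W,g_{\mathcal A})$ is independent of $\mathbf d$ given $\mathbf d_{\mathcal A}$.
- P4. If the decoders are additive, then the functions $f_k=g_k-g_k(0)$ are jointly independent of $W$ given $\mathbf d$.

*Proof.* Draw the $\mathbf d^\tau$ independently from the stated distribution. Define the decoding table
$$g_k^\tau(w)=\psi_k^\tau(X^\tau,\sigma_k^\tau,w[C_k]).$$
It is determined by $(X^\tau,\sigma_k^\tau)$.

Conditionally on any value of $\Theta$, properties P1, P2 and P4 hold in every round. Indeed, the side messages are independent of $W$, the broadcast has $RB$ symbols, and for an additive decoder $f_k^\tau$ is determined by $\sigma_k^\tau$.

For $1\le|\mathcal A|\le T$, put $\eta_\tau(\mathcal A)=I(\mathbf d^\tau;\Theta,W,g^\tau_{\mathcal A}\mid\mathbf d^\tau_{\mathcal A})$. Independence of the demands across rounds gives
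$$\begin{aligned}\sum_{\tau\le r}\eta_\tau(\mathcal A)&\le I(\mathbf d^{\le r};\Theta,W,\Pi^r_{\mathcal A}\mid\mathbf d_{\mathcal A}^{\le r})\\&\le I(\mathbf d^{\le r};\Pi^r_{\mathcal A}\mid\mathbf d_{\mathcal A}^{\le r})+H(\Theta,W).\end{aligned}\tag{4}$$
In the last line the first term is zero by S2, and the second is finite and independent of $r$. Hence $\eta_\tau(\mathcal A)\to0$ for every such $\mathcal A$.

The tuples $(\Theta,\mathbf d^\tau,W,g^\tau)$ take values in one finite set, so their laws converge along a subsequence. The marginal law of $(\Theta,\mathbf d^\tau,W)$ is constant, and information quantities are continuous. Condition the limit law on any value of $\Theta$ of positive probability. It then satisfies P1–P4. ∎

**Remark 2.** Condition S1 was not used. It also suffices that the first term in the last line of (4) be $o(r)$, since all the $\eta_\tau(\mathcal A)$ then vanish along a common subsequence. The lower bounds therefore hold even for coalitions that do not know the library and are allowed a vanishing leakage per round.

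We call the law in Lemma 1 the *true law*. Entropies without a subscript refer to it. User $k$ is *correct* if $g_k(W)=W_{d_k}$. Let $J_k$ be the union of $C_k$ and the positions of file $d_k$. Correctness of user $k$ depends only on $(\mathbf d,g_k,W[J_k])$.

Order the users as $0,\dots,K-1$, and write $\mathbf d_{<i}=(d_0,\dots,d_{i-1})$. For $\mathcal A\subseteq[0,i)$ with $|\mathcal A|\le T$, define the *class* $D_{i,\mathcal A}$ to be the set of positions that

- lie outside the files $d_0,\dots,d_{i-1}$, and
- among users $0,\dots,i$, are cached by exactly those in $\mathcal A$.

Put
$$V_{i,\mathcal A}=D_{i,\mathcal A}(d_i),\qquad V_i=\bigcup_{\mathcal A}V_{i,\mathcal A},\qquad O_i=\Big(\bigcup_{\mathcal A}D_{i,\mathcal A}\Big)^c.$$
For fixed $i$ the classes are disjoint and depend only on $\mathbf d_{<i}$. They satisfy
$$C_i\subseteq O_i,\qquad D_{i,\mathcal A}\cap J_k=\emptyset\quad\text{for }k\in[0,i)\setminus\mathcal A. \tag{5}$$

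We will show that $RB$ is at least $\sum_i\mathbb E|V_i|$, up to a small error. The starting point is that a coalition's tables say little about a file which the coalition cannot identify. Set $\delta=RB/(N-K+1)$.

**Lemma 2.** For $D=D_{i,\mathcal A}$ and $V=V_{i,\mathcal A}$,
$$H(W[V]\mid\mathbf d,g_{\mathcal A},W[D^c])\ge\mathbb E|V|-\delta.$$
If $\mathcal A=\emptyset$, the left side equals $\mathbb E|V|$.

*Proof.* The last statement holds because $W$ is uniform. In general, let $\Lambda=(\mathbf d_{<i},g_{\mathcal A},W[D^c])$. By P2,
$$NB-RB\le H(W\mid\mathbf d,g)\le NB-\mathbb E|D|+H(W[D]\mid\Lambda).$$
By P3, given $\mathbf d_{<i}$, the remaining demands are independent of $(W,g_{\mathcal A})$, and $d_i$ is uniform on the other $N-i$ files. The entropy in the lemma therefore equals
$$\frac1{N-i}\sum_nH(W[D(n)]\mid\Lambda)\ge\frac{H(W[D]\mid\Lambda)}{N-i}\ge\frac{\mathbb E|D|-RB}{N-i}.$$
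Finally, $\mathbb E|D|=(N-i)\mathbb E|V|$ and $N-i\ge N-K+1$. ∎

### A. The case $T=1$

**Lemma 3.** If $T=1$, then $RB\ge\sum_i\mathbb E|V_i|-\binom K2\delta$.

*Proof.* For $0\le i\le K$, let $\mathcal Q_i$ be the set of laws of $(\mathbf d,g,W)$ under which

- $(\mathbf d,g)$ has its true law, and
- $(\mathbf d,g_k,W[J_k])$ has its true law for each $k<i$.

This set is compact and contains the true law. Put $h_i=\max_{Q\in\mathcal Q_i}H_Q(W\mid\mathbf d,g)$. Then $h_0\le NB$ and $h_K\ge NB-RB$. It suffices to prove
$$h_i-h_{i+1}\ge\mathbb E|V_i|-i\delta. \tag{6}$$

Let $Q\in\mathcal Q_{i+1}$ attain $h_{i+1}$. For $k<i$, abbreviate
$$D_k=D_{i,\{k\}},\qquad\Lambda_k=(\mathbf d,g_k,W[J_k\setminus D_k]).$$
We have $D_k\subseteq J_k$, and $J_k\setminus D_k\subseteq O_i$ by (5).

Define a new law $Q'$ as follows. Draw $(\mathbf d,g,W[O_i])$ from $Q$. Then, conditionally independently, draw $W[D_{i,\emptyset}]$ uniformly and draw each $W[D_k]$ from its true conditional law given $\Lambda_k$. Each $\Lambda_k$ has its true law, so $Q'\in\mathcal Q_i$. Consequently,
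$$h_i\ge H_Q(W[O_i]\mid\mathbf d,g)+\mathbb E|D_{i,\emptyset}|+\sum_{k<i}H(W[D_k]\mid\Lambda_k). \tag{7}$$

Under $Q$, user $i$ is correct. Since $C_i\subseteq O_i$, the symbols $W[V_i]$ are determined by $(\mathbf d,g,W[O_i])$. Subadditivity gives
$$\begin{aligned}h_{i+1}\le{}&H_Q(W[O_i]\mid\mathbf d,g)+\mathbb E|D_{i,\emptyset}\setminus V_{i,\emptyset}|\\&+\sum_{k<i}H(W[D_k]\mid\Lambda_k,W[V_{i,\{k\}}]).\end{aligned}\tag{8}$$
The $k$th summand may be evaluated under the true law because it involves only $(\mathbf d,g_k,W[J_k])$. Subtracting (8) from (7),
$$h_i-h_{i+1}\ge\mathbb E|V_{i,\emptyset}|+\sum_{k<i}H(W[V_{i,\{k\}}]\mid\Lambda_k).$$
Conditioning the $k$th summand on all of $W[D_k^c]$ can only decrease it. Lemma 2 now gives (6). ∎

### B. The case of additive decoders

Let $c=\sum_{s=2}^{T+1}\binom Ks$. This is the number of pairs $(i,\mathcal A)$ above with $\mathcal A\neq\emptyset$. For $T=1$ it equals $\binom K2$.

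**Lemma 4.** If the decoders are additive, then $RB\ge\sum_i\mathbb E|V_i|-c\delta$.

*Proof.* Put $y_k=g_k(0)$, so that $g_k$ is equivalent to the pair $(f_k,y_k)$. By P1, $y_k=W_{d_k}-f_k(W)$, which is a function of $(\mathbf d,f_k,W[J_k])$. Hence
$$RB\ge I(W;y\mid\mathbf d,f)=H(y\mid\mathbf d,f)=\sum_iH(y_i\mid\mathbf d,f,y_{<i}).$$
The symbols $W[V_i]$ are determined by $(\mathbf d,f,y_i,W[O_i])$. Using the chain rule and the disjointness of the classes, we obtain
$$\begin{aligned}H(y_i\mid\mathbf d,f,y_{<i})&\ge H(W[V_i]\mid\mathbf d,f,y_{<i},W[O_i])\\&\ge\sum_{\mathcal A}H(W[V_{i,\mathcal A}]\mid\mathbf d,f,y_{<i},W[D_{i,\mathcal A}^c]).\end{aligned}$$

Consider the summand for $\mathcal A$. By (5), each $y_k$ with $k\in[0,i)\setminus\mathcal A$ is determined by $(\mathbf d,f,W[D_{i,\mathcal A}^c])$, so it can be removed from the conditioning. By P4, given $(\mathbf d,f_{\mathcal A})$, the other functions $f_k$ are independent of $(W,y_{\mathcal A})$, so they can then be removed too. What remains is the entropy in Lemma 2. Summing over $i$ and $\mathcal A$ completes the proof. ∎

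### C. The case of fixed file size

**Lemma 5.** For arbitrary $T$ and arbitrary decoders, $RB\ge\sum_i\mathbb E|V_i|-o(1)$ as $N\to\infty$ with $K,q,B$ fixed. The error bound depends only on $N,K,q,B$.

*Proof.* Put $\rho=KB$. We may assume $RB\le\rho$, since $|V_i|\le B$.

Starting from the true law, process $i=K-1,\dots,0$. For each $i$, process the classes $D_{i,\mathcal A}$ in any order. During stage $i$, the current law $Q$ will have the following properties:

- $(\mathbf d,g)$ has its true law, and $H_Q(W\mid\mathbf d,g)\ge NB-\rho$.
- All users before $i$ are correct.
- For each unprocessed class, $W[V_{i,\mathcal A}]$ equals the corresponding part of $g_i(W)$.

The last property holds at the start of stage $i$ because user $i$ is then correct.

*One step.* Write $D=D_{i,\mathcal A}$, $V=V_{i,\mathcal A}$ and $\Lambda=(\mathbf d_{<i},g_{\mathcal A},W[D^c])$. Let $\Phi$ be the set of values of $W[D]$ that make all users in $\mathcal A$ correct. It is determined by $\Lambda$ and contains the current value. Replace $W[D]$ by a uniform element of $\Phi$. By (5), the second and third properties are preserved.

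Let $p$ be the fraction of $\Phi$ that agrees with the old value of $W[V]$. That value was determined by $(\mathbf d,g,W[D^c])$. Given these variables, the entropy of $W[D]$ was at most $\mathbb E\log(p|\Phi|)$ and is now $\mathbb E\log|\Phi|$. So $H_Q(W\mid\mathbf d,g)$ increases by at least $\mathbb E\log(1/p)\ge0$, and the first property is preserved.

*The size of the increase.* Here $Q$ is the law before the step. Let $\Delta_n\ge0$ be $|D(n)|$ minus the entropy of the restriction to $D(n)$ of a uniform element of $\Phi$. Then
$$\sum_n\Delta_n\le|D|-\log|\Phi|,$$
and the right side has expectation at most $\rho$ by the first property. Call $n$ *heavy* if $\Delta_n>N^{-1/2}$. The heavy files are determined by $\Lambda$, and their expected number is at most $\rho\sqrt N$.

If $d_i$ were redrawn independently given $\mathbf d_{<i}$, it would be heavy with probability at most $\beta=\rho\sqrt N/(N-K+1)$. Since $(\mathbf d,g)$ has its true law, P3 gives $I_Q(d_i;g_{\mathcal A}\mid\mathbf d_{<i})=0$. Therefore
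$$I_Q(d_i;\Lambda\mid\mathbf d_{<i})\le I_Q(d_i;W\mid\mathbf d_{<i},g_{\mathcal A})\le NB-H_Q(W\mid\mathbf d,g)\le\rho.$$
Let $\pi$ be the actual probability that $d_i$ is heavy. Data processing for relative entropy gives $\pi\log(1/\beta)\le\rho+1$, so $\pi\to0$.

When $d_i$ is not heavy, Pinsker's inequality gives $p\le q^{-|V|}+N^{-1/4}\sqrt{\ln q}$. Hence the increase is at least
$$\mathbb E|V|-\pi B-\log\big(1+q^BN^{-1/4}\sqrt{\ln q}\big)=\mathbb E|V|-o(1).$$

There are at most $2^K$ steps. The entropy starts at $NB-RB$ or more and never exceeds $NB$, so the increases sum to at most $RB$. ∎

### D. The lower bounds

**Theorem 3.** Let $N\ge K$. Consider a reusable $T$-private scheme with uncoded placement, memory ratio $\mu$ and rate $R$.

(a) If $T=1$, or if the decoders are additive, then for all $q$ and $B$,
$$R\ge\frac{N-K+1}{N-K+1+c}\,R_T(\mu),\qquad c=\sum_{s=2}^{T+1}\binom Ks.$$

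(b) For arbitrary $T$ and arbitrary decoders, $R\ge R_T(\mu)-o(1)$ as $N\to\infty$ with $K,q,B$ fixed.

*Proof.* Lemmas 3–5 apply to every ordering of the users. Since $d_i$ is uniform, $N\,\mathbb E|V_i|$ counts the positions that user $i$ does not cache and that at most $T$ earlier users cache.

Consider a position cached by $t$ users. In a uniformly random order, each of the other $K-t$ users is preceded by at most $T$ of them with probability $\min\{1,\frac{T+1}{t+1}\}$. Let $t_x$ be the number of users caching position $x$. The average of $\sum_i\mathbb E|V_i|$ over all orders is then
$$\frac1N\sum_x\gamma_T(t_x)\ge B\,R_T\Big(\frac{\sum_xt_x}{KNB}\Big)\ge B\,R_T(\mu).$$
Here we used that $R_T$ is convex and nonincreasing and that $\sum_xt_x\le KMB$.

Lemmas 3 and 4 now give $R\ge R_T(\mu)-cR/(N-K+1)$, which is (a). Lemma 5 gives (b). ∎

Theorems 2 and 3 together determine the optimal rate for large libraries.

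**Corollary 1.** Fix a rational $\mu\in(0,1]$. Let $R^*$ be the infimum of the rates of all reusable 1-private schemes with uncoded placement. Then
$$\lim_{N\to\infty}R^*=R_1(\mu),$$
which equals $2\frac{K-t}{t+1}$ when $t=K\mu\ge2$ is an integer. If $K$ and $N$ both tend to infinity, in any manner, then $R^*\to2(1-\mu)/\mu$. For fixed $T$ and additive decoders, the corresponding limits are $R_T(\mu)$ and $(T+1)(1-\mu)/\mu$.

*Proof.* Only the joint limit needs comment. By Theorem 2, $R_T(\mu)$ tends to $(T+1)(1-\mu)/\mu$ as the number of users grows. For the lower bound, retain a fixed number $K'>T$ of users, freeze the other demands, and apply Theorem 3(a). Let $N\to\infty$ and then $K'\to\infty$. ∎

A weaker bound holds for coded placement, where $\mathcal Z_k\in\mathbb F_q^{MB}$ is an arbitrary function of $(\Omega,W)$.

**Theorem 4.** For $N\ge K$, every reusable $T$-private scheme, with arbitrary placement and decoders, satisfies
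$$R\ge(T+1)\frac{N-M-T}{N+1}.$$
In particular, for $T=K-1$ encrypted unicast is optimal as $N\to\infty$.

*Proof.* In Lemma 1, let $\Theta$ be the tuple of maps $W\mapsto\mathcal Z_k$, and let $g_k^\tau$ be the table $z\mapsto\psi_k^\tau(X^\tau,\sigma_k^\tau,z)$. Both range over finite sets. The same proof gives fixed cache maps, P2, P3 and $g_k(\mathcal Z_k)=W_{d_k}$.

For $0\le i\le T$, since $\mathcal Z_i$ is a function of $W$,
$$I(W;g_i\mid\mathbf d,g_{<i})\ge H(W_{d_i}\mid\mathbf d,g_{<i},\mathcal Z_i)\ge B-\frac{(R+M)B}{N-T}.$$
The last step averages over $d_i$ using P3, as in Lemma 2. It uses that $(g_{<i},\mathcal Z_i)$ carries at most $(R+M)B$ symbols of information about $W$. Sum over $i$, apply P2 and solve for $R$. ∎

## V. Construction for a Bounded Number of Rounds

### A. The construction

The factor $T+1$ is caused by unlimited reuse. To show this, we combine virtual users [6], [7] with the partition-and-code method of Kadhe et al. [18]. As in [9], [10], a PDA delivers sums of files. Here the placement stays uncoded, and the number of virtual users does not depend on $N$.

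**Theorem 5.** Let $L>r\ge1$ be integers. For every $N$, a $(KL^r,F,Z,S)$ PDA gives a $K$-user scheme with uncoded placement that is $(K-1)$-private for $r$ rounds, has subpacketization $F$, and satisfies
$$R=\frac SF,\qquad\frac MN\le\frac ZF+\frac rL\Big(1-\frac ZF\Big).$$
Consequently, for fixed $K$, $r$, $\mu\in(0,1)$ and $\epsilon>0$, rate $(1-\mu)/\mu+\epsilon$ is achievable with subpacketization independent of $N$.

*Proof.* Let $m=\lceil N/L\rceil$, and append zero files until there are $Lm$ files. Index the columns of the PDA by pairs $(k,\mathbf v)\in[0,K)\times[0,L)^r$.

*Placement.* For each user $k$, independently choose a uniform $\mathbf v_k\in[0,L)^r$ and uniform $(m-1)$-subsets $G_{k,1},\dots,G_{k,r}$ of $[0,Lm)$. These are told only to user $k$. It stores the cache of column $(k,\mathbf v_k)$ and the whole of each file in these subsets. Since $m-1<N/L$, the memory bound holds.

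*Delivery.* In round $\tau$, for each $k$, choose an ordered partition $(P_{k,0},\dots,P_{k,L-1})$ of $[0,Lm)$ into blocks of size $m$, uniformly subject to
$$P_{k,v_{k,\tau}}\supseteq G_{k,\tau}\cup\{d_k^\tau\}.$$
All partitions are included in every header. Column $(k,\mathbf v)$ requests the sum of the files in $P_{k,v_\tau}$. For each $s$, the server adds the requested packets labelled $s$ and a fresh uniform key. That key is given to the real users whose columns contain $s$.

By C3, user $k$ recovers the sum for its block. Either its demanded file is already cached, or it is the only file of that block outside $G_{k,\tau}$. So the user decodes. The keys give S1.

*Privacy.* The law of user $k$'s partition is invariant under relabelling the blocks and under permuting the files other than $d_k^\tau$. These operations act transitively on the ordered partitions, so the partition is uniform for every demand. Partitions for different pairs $(k,\tau)$ use independent randomness. A coalition's view is a function of the library, the keys, its own variables and the outsiders' partitions. This gives S2.

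For the last statement, take $L>r/\mu$, $K'=KL^r$ and $\mu_0=(\mu-r/L)/(1-r/L)$. The MN PDA with $t=\lfloor K'\mu_0\rfloor$ meets the memory constraint. Its rate is at most $\frac{K'+1}{K'\mu_0}-1$, which tends to $(1-\mu)/\mu$ as $L\to\infty$. ∎

With $r=1$, this meets the goal of [8] at every memory ratio, including $\mu<1/2$, and allows repeated demands. Its subpacketization is large, but independent of $N$.

### B. Performance analyses

Table III takes $K=10$ and the memory ratios of the optimal SPDAs of [8], namely $t=1,4,9$ in Table I.

**Table III. Rates for ten users**

| $\mu$ | SPDA, one round | Theorem 5, $r$ rounds | $R_1(\mu)$, unlimited | Unicast, unlimited |
|---|---|---|---|---|
| $10/19$ | 2.368 | $0.9+\epsilon$ | 1.529 | 4.737 |
| $5/8$ | 0.750 | $0.6+\epsilon$ | 1.045 | 3.750 |
| $10/11$ | 0.091 | $0.1+\epsilon$ | 0.182 | 0.909 |

In the first row, the reusable scheme has a lower rate than the one-round SPDA scheme. In the other two rows the SPDA rate is lower than $R_1(\mu)$. Theorem 3 shows that for large $N$, no uncoded placement and no delivery rule can maintain those two rates privately over unlimited rounds.

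## VI. Conclusion

We determined the large-library rate of secure, demand-private coded caching when an uncoded placement is reused without limit and file-independent side messages are free. For non-colluding users it is $R_1(\mu)$, which is twice the MN rate at every integer $t\ge2$. For $T$ colluding users it is $R_T(\mu)$ when the decoders are additive or the file size is fixed. A bounded number of rounds avoids this factor when there are many users.

For $2\le T\le K-2$, we have not proved the matching converse for nonadditive decoders whose file size grows with $N$. The exact rate for small libraries, and for coded placement with $T<K-1$, also remains open.
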